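# A Levenberg-Marquardt method with quadratic convergence and cubic cost per step for wLCP with a fixed Łojasiewicz exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the weighted Linear Complementarity Problem (wLCP) in $N$ unknowns. He and Tang proved sub-quadratic convergence of a Levenberg-Marquardt method under a local error bound. We show that their bound fails for every nonmonotone wLCP and for every wLCP with positive weights. We then give a Levenberg-Marquardt method with an integer parameter $p$. It converges Q-quadratically near every solution at which the merit function satisfies the Łojasiewicz gradient inequality with exponent $\tau>1/(p+1)$, and each step of its final phase costs at most $(C_0p^4)^pN^3$ operations, where $C_0$ is an absolute constant. Every solution has some exponent $\tau>0$, and the solution may be singular, degenerate and nonisolated. On an open dense subset of the solution set, a Hölderian error bound of order $\tau$ can replace the gradient inequality. For column sufficient problems, and for almost all weights, $p=1$ suffices. The rates are local and asymptotic, and exact arithmetic is assumed.

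**Keywords:** weighted linear complementarity problem; Levenberg-Marquardt method; Łojasiewicz inequality; Hölderian error bound; deflation; quadratic convergence

**Mathematics Subject Classification:** 65K05, 65H10, 90C33

## 1. Introduction

The subject of this paper is Potra's weighted Linear Complementarity Problem [15]. It asks for $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$ with

$$\text{(wLCP)}\qquad x,s\ge0,\quad Px+Qs+Ry=d,\quad xs=w.\tag{1.1}$$

The data are $P,Q\in\mathbb R^{(n+m)\times n}$, a matrix $R\in\mathbb R^{(n+m)\times m}$ of full column rank, $d\in\mathbb R^{n+m}$ and $w\ge0$. Products of vectors are componentwise. Consider the directions satisfying

$$P\Delta x+Q\Delta s+R\Delta y=0.\tag{1.2}$$

The problem is *monotone* if all of them have $\Delta x^T\Delta s\ge0$. It is *column sufficient* if, for all of them, $\Delta x\Delta s\le0$ implies $\Delta x\Delta s=0$. Monotone problems are column sufficient.

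The model covers Fisher market equilibria and weighted centering problems [15]. Interior-point methods are available for monotone and sufficient wLCPs [15, 16]. When $w=0$, such methods reach high local orders on sufficient problems without strict complementarity [17]. Among Newton-type methods, Tang and Zhou [18, 19] obtained quadratic convergence for weighted problems under Lipschitzian local error bounds. Tang, Zhou and Zhang [20] obtained cubic convergence of a smoothing method under regularity assumptions.

He and Tang [10] applied the Levenberg-Marquardt (LM) method to a smooth reformulation of (1.1). Under a Lipschitzian local error bound, they proved convergence of order $1+\delta/2$, where $\delta\in[1,2]$ is the damping exponent. A step of their method costs $O(N^3)$ operations, where $N=2n+m$. They asked whether fast convergence survives under a Hölderian error bound. For general equations, LM methods under such bounds were analyzed in [2, 21], but the superlinear rates proved there need the order of the bound to be close enough to one.

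For polynomial and analytic equations, quadratic convergence at a singular zero can be restored by *deflation*, which adds derivatives of the equations to the system. Isolated zeros are treated in [7, 11, 13, 14], and nonisolated zeros by Hauenstein and Wampler [9]; see also Zeng [22]. The obstacle is the cost. Each stage in [13] may double the size of the system. The operation count in [11] is essentially quadratic in the multiplicity, which can be $2^n$ under an error bound of order $1/2$ (Example 5.2). We have not found in the literature a bound on the work that is polynomial in $N$ for every fixed exponent.

In this paper we obtain quadratic convergence for every fixed Łojasiewicz exponent while keeping the cost of a step cubic in $N$. The method has a parameter $p\ge1$, and a step of its final phase costs at most $(C_0p^4)^pN^3$ operations. Theorem 4.1 gives local Q-quadratic convergence near a solution $z^*$ in each of the following cases.

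(a) The merit function satisfies the gradient inequality (4.1) at $z^*$ with exponent $\tau>1/(p+1)$. For any solution of any wLCP, this holds once $p$ is large enough.

(b) A Hölderian error bound of order $\tau>1/(p+1)$ holds at $z^*$, and $z^*$ lies in a certain open dense subset of the solution set. This subset contains all isolated solutions.

(c) The wLCP is column sufficient, or its positive weights avoid a set of measure zero. Here $p=1$ is allowed.

Case (c) already contains every problem covered by the local theorem of [10] (Lemma 2.2).

Two ideas keep the cost low. First, each level of our deflation takes its high derivatives along a single direction, so no derivative tensor is formed. Second, we stop after $p$ levels even if the singularity has not been removed. The truncated system may then have zeros that are not solutions. We show that restarting the descent from the point where this is detected drives the iterates away from the singularity.

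The other ingredients are known. Deflation through implicit functions and numerical ranks follows [7, 11], and random directions are used in [12, 13]. Identifying zero components with a slowly decreasing threshold follows [6]. The safeguard is of watchdog type [5], and the length estimate for descent steps is the argument of [1].

Section 2 describes the reformulation and the algorithm and counts the operations. Section 3 treats global convergence, and Section 4 proves the local rate. Section 5 contains examples and Section 6 concludes.

We write $z=(x,s,y)\in\mathbb R^N$, and $\mathcal Z^*$ is the solution set of (1.1). The norm is Euclidean. For an index set $B$, $u_B$ is the corresponding subvector of $u$, and $\partial_BG$ consists of the corresponding columns of the Jacobian $G'$. The letter $C$ denotes positive constants that may change from line to line. An *operation* is an arithmetic operation, a comparison, or an evaluation of $\sqrt{\cdot}$, $\exp$ or $\ln$ on real numbers.

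## 2. A Levenberg-Marquardt method with truncated deflation

### 2.1. The reformulation of wLCP

For $c\ge0$ let

$$\phi^c(a,b):=a+b-\sqrt{a^2+b^2+2c},\qquad \psi^c:=\tfrac12(\phi^c)^2.$$

The function $\phi^c$ is globally Lipschitz. We use the following facts.

**Lemma 2.1** ([10, Lemmas 2.1 and 4.1]). (i) *$\phi^c(a,b)=0$ if and only if $a,b\ge0$ and $ab=c$.*

(ii) *$\psi^c$ has a globally Lipschitz gradient.*

(iii) *$\nabla_a\psi^c\,\nabla_b\psi^c\ge0$, and each of the two factors vanishes exactly where $\psi^c$ does.*

Our residual and merit function are

$$\Phi(z):=\big(Px+Qs+Ry-d,\ \phi^{w_1}(x_1,s_1),\dots,\phi^{w_n}(x_n,s_n)\big),\qquad \Psi:=\tfrac12\|\Phi\|^2 .$$

Then $\mathcal Z^*=\Phi^{-1}(0)$, and $\nabla\Psi$ is globally Lipschitz. Let $E(z)$ be the Jacobian of $\Phi$, where the row of $\phi^{w_i}$ is set to zero if $w_i=x_i=s_i=0$. The matrices $E(z)$ are uniformly bounded, and $\nabla\Psi=E^T\Phi$.

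He and Tang work with the map $\mathrm H$ obtained from $\Phi$ by replacing each $\phi^{w_i}$ with $\psi^{w_i}$. Their local theorem assumes that, for some $\xi>0$,

$$\|\mathrm H(z)\|\ge\xi\,\mathrm{dist}(z,\mathcal Z^*)\quad\text{for all $z$ near a solution }z^*.\tag{2.1}$$

This condition is very restrictive.

**Lemma 2.2.** *If (2.1) holds, then $\Delta x\Delta s=0$ for every solution of (1.2). In particular, the wLCP is monotone. Moreover, $w$ has a zero component.*

*Proof.* On the affine set $Px+Qs+Ry=d$ we have $\|\mathrm H(z)\|\le C\,\mathrm{dist}(z,\mathcal Z^*)^2$, because each $\phi^{w_i}$ is Lipschitz and vanishes on $\mathcal Z^*$. By (2.1), all points of this affine set near $z^*$ are solutions. Hence $(x^*+t\Delta x)(s^*+t\Delta s)=w$ for small $t$, which gives

$$\Delta x\Delta s=0,\qquad s^*\Delta x+x^*\Delta s=0.$$

If $w>0$, then $x^*,s^*>0$, so $\Delta x=\Delta s=0$ and then $\Delta y=0$. This is impossible, since the solution space of (1.2) has dimension at least $n$. □

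We therefore use a different smooth system, built at the current point. Fix an integer $p\ge1$.

**Procedure 2.1.** (Truncated deflation) The input is a point $z=(x,s,y)$, a threshold $\rho>0$ and directions $V=(v_1,\dots,v_p)\in\mathbb R^{N\times p}$. Set

$$I_x:=\{i:w_i=0,\ x_i\le\rho\},\qquad I_s:=\{i:w_i=0,\ s_i\le\rho\}.$$

Let $F$ be the polynomial map on $\mathbb R^N$ with components

$$Px+Qs+Ry-d,\qquad x_i\ (i\in I_x),\qquad s_i\ (i\in I_s),\qquad x_is_i-w_i\ (w_i>0),$$

and put $f:=\frac12\|F\|^2$. Start with the empty map $G_0$ and with $B=\emptyset$. At each level $\ell=1,\dots,p$, let $T$ be the complement of $B$ in $\{1,\dots,N\}$ and do the following.

1. For $u$ near $z$ and small $t\in\mathbb R^T$, let $c(u,t)$ be the point near $u$ with
$$G_{\ell-1}(c(u,t))=G_{\ell-1}(u),\qquad c(u,t)_T=u_T+t.$$
With $v:=(v_\ell)_T$, define
$$\chi_\ell(u,t):=\frac{\partial^{2\ell-2}}{\partial\sigma^{2\ell-2}}f\big(c(u,t+\sigma v)\big)\Big|_{\sigma=0},\qquad g_\ell(u):=\nabla_t\chi_\ell(u,0),\qquad A_\ell(u):=\nabla^2_t\chi_\ell(u,0).$$

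2. Run Gaussian elimination with complete pivoting on $A_\ell(z)$ until no remaining entry exceeds $\rho$ in modulus. Form $G_\ell$ by appending to $G_{\ell-1}$ the components of $g_\ell$ in the pivot rows. Add the pivot columns to $B$.

If $T$ is empty or there is no pivot, then $G_\ell=G_{\ell-1}$. The output is $G:=G_p$.

To see that the procedure is well-defined, note that $c(c(u,t),t')=c(u,t+t')$. Hence $g_\ell(c(u,t))=\nabla_t\chi_\ell(u,t)$, and differentiation at $t=0$ gives

$$A_\ell=\partial_Tg_\ell-\partial_Bg_\ell\,(\partial_BG_{\ell-1})^{-1}\partial_TG_{\ell-1}.$$

So the pivot submatrix of $A_\ell$ is the Schur complement of the old square block $\partial_BG_{\ell-1}$ in the new square block. By induction these blocks are nonsingular at $z$, and the implicit function theorem provides $c$ at every level.

We call $I_x$, $I_s$ and the pivot positions the *pattern* of $G$. There are finitely many patterns. For a fixed pattern, $g_\ell$ and $A_\ell$ are defined wherever the pivot submatrices of the earlier levels are nonsingular. By implicit differentiation, their entries are quotients of polynomials in $(u,v_1,\dots,v_\ell)$ whose denominators do not vanish there. The *domain* of $G$ is the open set where all its pivot submatrices are nonsingular.

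**Lemma 2.3.** *There is an absolute constant $C_0$ such that each of the following tasks takes at most $(C_0p^4)^pN^3$ operations:*

(i) *running Procedure 2.1;*

(ii) *deciding whether a given point lies in the domain of $G$ and, if so, computing $G$ and $G'$ there.*

*Proof.* By a *program* we mean a straight-line program using $+,-,\times$ and real constants. We use three standard facts about a program of length $S$.

- A directional derivative of its outputs has a program of length $O(S)$.
- Running it on power series modulo $\sigma^k$ takes $O(k^2S)$ operations.
- If it has one output, the whole gradient has a program of length $O(S)$. This is the Baur-Strassen theorem [3].

The function $f$ has a program of length $O(N^2)$.

Let $u_0$ be the point of evaluation, with $u_0=z$ in task (i). Put $\nu_\ell:=1+p^2-\ell^2$. We construct inductively a program of length $S_\ell$ for a polynomial map $\tilde G_\ell$ whose Taylor expansion at $u_0$ agrees with that of $G_\ell$ up to degree $\nu_\ell$. We start with $S_0=0$.

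Suppose $\tilde G_{\ell-1}$ is available, and write $\nu:=\nu_{\ell-1}\ge2\ell$. From at most $N$ directional derivatives and one inversion, compute the constant matrix $K:=(\partial_BG_{\ell-1}(u_0))^{-1}$. Define polynomial maps $c^i(u,t)$ by

$$c^i_T=u_T+t,\qquad c^0_B=u_B,\qquad c_B^{i+1}=c_B^i-K\big(\tilde G_{\ell-1}(c^i)-\tilde G_{\ell-1}(u)\big).$$

Let $\omega:=\|u-u_0\|+\|t\|$. Then $c^0-c=O(\omega)$. Since $G_{\ell-1}(u)=G_{\ell-1}(c)$,

$$c^{i+1}_B-c_B=c^i_B-c_B-K\big(G_{\ell-1}(c^i)-G_{\ell-1}(c)\big)+O(\omega^{\nu+1})=O\big(\omega\|c^i-c\|+\omega^{\nu+1}\big).$$

Hence $c^\nu-c=O(\omega^{\nu+1})$. Thus $f\circ c^\nu$ and $f\circ c$ agree up to degree $\nu$ at $(u_0,0)$, and $f\circ c^\nu$ has a program of length $O(\nu(S_{\ell-1}+N^2))$.

Replace $t$ by $t+\sigma v$, compute modulo $\sigma^{2\ell-1}$, and multiply the top coefficient by $(2\ell-2)!$. Then take the gradient in $t$ by the Baur-Strassen theorem. The resulting program has length $O(p^4(S_{\ell-1}+N^2))$. At $t=0$ it agrees with $g_\ell$ up to degree $\nu-(2\ell-1)=\nu_\ell$. Since $\nu\ge2\ell$, its derivatives in the at most $N$ coordinates of $t$ give $A_\ell(u_0)$ exactly. Choosing the pivots, or testing a given pivot submatrix, takes $O(N^3)$ operations.

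This yields $\tilde G_\ell$ with $S_\ell+N^2\le Cp^4(S_{\ell-1}+N^2)$, where $C$ is absolute. Level $\ell$ therefore costs $O((Cp^4)^\ell N^3)$ operations. Finally $\nu_p=1$, so $\tilde G_p$ gives $G(u_0)$ and $G'(u_0)$ exactly. Summing over the levels proves the lemma. □

### 2.2. The algorithm

The method takes LM descent steps for $\Psi$. Each time the residual has been squared, it starts a *trial*, which consists of full LM steps for $G$. For the *outer iterates* $z^k$ we write

$$r_k:=\|\Phi(z^k)\|,\qquad\varepsilon_k:=r_k^{1/(p+1)}.$$

**Algorithm 2.1.** (A Levenberg-Marquardt method with truncated deflation)

**Step 0:** Choose an integer $p\ge1$, numbers $\theta,\beta,\gamma\in(0,1)$, a point $z^0$, and a sequence $V_0,V_1,\dots$ that is dense in $[-1,1]^{N\times p}$. Set $\eta:=1/2$ and $k:=j:=0$.

**Step 1:** If $\nabla\Psi(z^k)=0$, stop. If $r_k\le\eta$, go to Step 3.

**Step 2 (descent):** Solve $[E(z^k)^TE(z^k)+\theta I]d_k=-\nabla\Psi(z^k)$. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
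$$\Psi(z^k+\alpha d_k)\le\Psi(z^k)-\gamma\|\alpha d_k\|^2 .$$
Set $z^{k+1}:=z^k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

**Step 3 (trial):** Set $\rho_k:=\exp(-\sqrt{\ln(1/r_k)})$. Obtain $G$ from Procedure 2.1 with input $(z^k,\rho_k,V_j)$, and set $u^0:=z^k$. For $l=0,1,\dots$, stop the algorithm if $\Phi(u^l)=0$. Otherwise solve
$$[G'(u^l)^TG'(u^l)+\mu_lI]\Delta_l=-G'(u^l)^TG(u^l),\qquad \mu_l:=\theta\|G(u^l)\|,$$
with $\Delta_l:=0$ if $G(u^l)=0$, and test the conditions
$$\|\Delta_0\|\le\rho_k/4\ \text{ if }l=0,\qquad \rho_k\|\Delta_l\|\le\|\Delta_{l-1}\|^2\ \text{ if }l\ge1,\tag{2.2}$$
$$\rho_k\|\Phi(u^l)\|\le\|\Delta_l\|.\tag{2.3}$$
If both hold, continue with $u^{l+1}:=u^l+\Delta_l$. If one is violated, or if $u^l$ is outside the domain of $G$, the trial *fails*: go to Step 4 with $u:=u^l$.

**Step 4 (restart):** If
$$\|u-z^k\|\le\varepsilon_k\quad\text{and}\quad\|\Phi(u)\|\le r_k,\tag{2.4}$$
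set $z^{k+1}:=u$. Otherwise set $z^{k+1}:=z^k$. Set $\eta:=r_{k+1}^2$, increase $k$ and $j$ by one, and go to Step 1.

Independent uniform samples $V_j$ are dense with probability one. The sequence $r_k$ is nonincreasing. Two trials never occur at consecutive indices, because $0<r_{k+1}\le1/2$ after Step 4. We use only two properties of the threshold: if $r_k\to0$, then

$$\rho_k\to0\quad\text{and}\quad r_k^a=o(\rho_k)\ \text{ for every }a>0.\tag{2.5}$$

**Theorem 2.1.** *Algorithm 2.1 is well-defined, and the step-sizes $\alpha_k$ are bounded away from zero. Every descent step satisfies*

$$\Psi(z^k)-\Psi(z^{k+1})\ge\gamma\|z^{k+1}-z^k\|^2,\qquad\|\nabla\Psi(z^k)\|\le C\|z^{k+1}-z^k\|.\tag{2.6}$$

*A descent step costs $O(N^3)$ operations, plus $O(N^2)$ for each backtracking. The set-up of a trial and each of its steps cost at most $(C_0p^4)^pN^3$ operations, with $C_0$ absolute.*

*Proof.* The linear systems to be solved are positive definite. Let $\Lambda$ be a Lipschitz constant of $\nabla\Psi$. Since $\nabla\Psi(z^k)^Td_k\le-\theta\|d_k\|^2$, we have

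$$\Psi(z^k+\alpha d_k)\le\Psi(z^k)-(\alpha\theta-\Lambda\alpha^2/2)\|d_k\|^2.$$

So every $\alpha\le\theta/(\gamma+\Lambda/2)$ passes the line search, which bounds $\alpha_k$ from below. As $E$ is bounded, $\|\nabla\Psi(z^k)\|\le C\|d_k\|$, and (2.6) follows. The operation counts follow from Lemma 2.3 after enlarging $C_0$. □

## 3. Global convergence

The tests in Step 3 certify quadratic convergence, whichever system $G$ was selected.

**Lemma 3.1.** *If the trial started at $z^k$ never ends, then $u^l$ converges to some $u^*\in\mathcal Z^*$, and*

$$\|u^{l+1}-u^*\|\le3\rho_k^{-1}\|u^l-u^*\|^2\quad\text{for all }l\ge0.$$

*Proof.* By (2.2) and induction, $\|\Delta_l\|\le\rho_k/4$ and $\|\Delta_{l+1}\|\le\|\Delta_l\|/4$. Hence $u^l$ has a limit $u^*$, and

$$\tfrac23\|\Delta_l\|\le\|u^l-u^*\|\le\tfrac43\|\Delta_l\|.$$

Together with (2.2), this gives the stated inequality. By (2.3), $\Phi(u^*)=0$. □

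**Theorem 3.1.** *For every wLCP and every starting point, one of the following holds.*

(i) *The algorithm stops at a stationary point of $\Psi$.*

(ii) *Some trial never ends, and its iterates converge Q-quadratically to a solution.*

(iii) *The outer sequence is infinite, and $\nabla\Psi(z^k)\to0$.*

*Proof.* By Lemma 3.1, we only need to consider an infinite outer sequence. By (2.6), the sum of $\|\nabla\Psi(z^k)\|^2$ over the descent steps is finite. This proves (iii) if there are finitely many trials. If there are infinitely many, then $r_k\to0$, and $\|\nabla\Psi(z^k)\|\le Cr_k\to0$. □

Now consider the special case

$$x,s\ge0,\qquad s=Mx+q,\qquad xs=w.\tag{3.1}$$

The argument of [10, Theorem 3.3] adapts to our merit function.

**Theorem 3.2.** *If $M$ is a $P_0$ matrix, then every stationary point of $\Psi$ solves (3.1).*

*Proof.* Put $\lambda:=Mx+q-s$. Stationarity means that

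$$(M^T\lambda)_i=-\nabla_a\psi^{w_i}(x_i,s_i),\qquad\lambda_i=\nabla_b\psi^{w_i}(x_i,s_i)\quad\text{for all }i.$$

By Lemma 2.1 (iii), $\lambda_i(M^T\lambda)_i<0$ whenever $\lambda_i\ne0$. Since $M^T$ is a $P_0$ matrix, $\lambda=0$. Lemma 2.1 (iii) then gives $\psi^{w_i}(x_i,s_i)=0$ for all $i$. □

## 4. Local quadratic convergence

Let $z^*\in\mathcal Z^*$ and $\tau\in(0,1]$. We consider two conditions.

**Assumption 4.1** (Gradient inequality with exponent $\tau$). *There is $\xi>0$ such that*

$$\|\nabla\Psi(z)\|\ge\xi\|\Phi(z)\|^{2-\tau}\quad\text{for all $z$ near }z^*.\tag{4.1}$$

**Assumption 4.2** (Hölderian error bound of order $\tau$). *There is $\xi>0$ such that*

$$\|\Phi(z)\|^\tau\ge\xi\,\mathrm{dist}(z,\mathcal Z^*)\quad\text{for all $z$ near }z^*.\tag{4.2}$$

The function $\Psi$ is semialgebraic and continuously differentiable. The Łojasiewicz inequality [4, Theorem 3.1] gives $\vartheta\in[0,1)$ with $\Psi^\vartheta\le C\|\nabla\Psi\|$ near $z^*$. Thus every solution satisfies Assumption 4.1 for some $\tau$. Also $\|\mathrm H\|\le\|\Phi\|$ near $z^*$, so a Hölderian error bound for $\mathrm H$ implies (4.2) with the same order.

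We first bound the distance that the outer iterates can still travel.

**Lemma 4.1.** *Let (4.1) hold on an open ball $U$ centered at $z^*$. If some $z^{k_0}$ is close enough to $z^*$, then all later outer iterates lie in $U$, and the algorithm can stop only at a solution.*

*If moreover the outer sequence is infinite, then it converges to a solution $\bar z\in U$, and there are infinitely many trials. For $k\ge k_0$, the errors $e_k:=\|z^k-\bar z\|$ satisfy*

$$e_k\le Cr_k^\tau+2\varepsilon_k,\tag{4.3}$$

$$e_{k+1}\le Cr_{k+1}^\tau+2\varepsilon_{k+1}^2\quad\text{if a trial is made at index }k.\tag{4.4}$$

*Proof.* Consider a descent step from $z^k\in U$. By concavity of $a\mapsto(2a)^{\tau/2}$, (2.6) and (4.1),

$$r_k^\tau-r_{k+1}^\tau\ge\tau r_k^{\tau-2}\big(\Psi(z^k)-\Psi(z^{k+1})\big)\ge\tau\gamma\, r_k^{\tau-2}\|z^{k+1}-z^k\|^2\ge C^{-1}\|z^{k+1}-z^k\|.$$

So, as long as the iterates stay in $U$, the descent steps from index $k$ on have total length at most $Cr_k^\tau$.

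Number the trials at indices $\ge k$ by $i=0,1,\dots$. By the update of $\eta$, trial $i$ starts with residual at most $r_k^{2^i}$. By (2.4), its restart moves the iterate by at most $\varepsilon_k^{2^i}$. If $\varepsilon_k\le1/2$, these moves add up to at most $2\varepsilon_k$. If a trial was made at index $k-1$, the next one starts with residual at most $r_k^2$, and the total is at most $2\varepsilon_k^2$.

Take $z^{k_0}$ so close to $z^*$ that $\varepsilon_{k_0}\le1/2$ and $\|z^{k_0}-z^*\|+Cr_{k_0}^\tau+2\varepsilon_{k_0}$ is less than the radius of $U$. By induction, all later outer iterates lie in $U$. By (4.1), stationary points in $U$ are solutions.

An infinite outer sequence has finite length, so it converges to some $\bar z\in U$, and (4.3) and (4.4) hold. By Theorem 3.1, $\bar z$ is stationary, hence a solution. Thus $r_k\to0$. Since $\eta$ is positive and constant between trials, there are infinitely many trials. □

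The next lemma explains why one direction per level is enough. It rests on the classical fact that a gradient map of constant rank has affine fibers [8]. We include the proof.

**Lemma 4.2.** *Let $h$ be a homogeneous polynomial of degree $k\ge2$, and let $v$ maximize the rank of $\nabla^2h(v)$. Then $h$ vanishes on $\mathcal K:=\ker\nabla^2h(v)$.*

*Proof.* The map $\nabla h$ has constant rank near $v$. By the constant rank theorem, it maps a neighborhood of $v$ onto a manifold $Y$ whose tangent space at $\nabla h(t)$ is the range of $\nabla^2h(t)$. The fiber through $v$ is a manifold with tangent spaces $\ker\nabla^2h(t)$.

Along this fiber, the range of $\nabla^2h(t)$ is the fixed tangent space of $Y$ at $\nabla h(v)$. Since the Hessian is symmetric, its kernel is fixed as well. So near $v$ the fiber coincides with $v+\mathcal K$.

For $\zeta\in\mathcal K$, the polynomial $\sigma\mapsto h(v+\sigma\zeta)$ therefore has constant derivative near $0$, and hence is affine. Its coefficient of $\sigma^k$ is $h(\zeta)$, so $h(\zeta)=0$. □

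We now specify the good directions. For every pattern and level, write each minor of $A_\ell$ as a quotient of polynomials in $(u,V)$ whose denominator does not vanish where $A_\ell$ is defined. Let $\mathcal P$ be the finite set consisting of the numerators and the coordinate functions $x_i,s_i$.

We call $V$ *generic* for $\bar z\in\mathcal Z^*$ if $\pi(\bar z,V)\ne0$ for every $\pi\in\mathcal P$ with $\pi(\bar z,\cdot)\not\equiv0$. The generic $V$ form an open dense set. A *generic ball* for $\bar z$ is a closed ball $\mathcal V\subset[-1,1]^{N\times p}$ of positive radius that consists of generic points.

A pattern is *exact* at $(\bar z,V)$ if the following two conditions hold:

- $I_x=\{i:w_i=\bar x_i=0\}$ and $I_s=\{i:w_i=\bar s_i=0\}$;
- at each level $\ell$, the pivot submatrix is nonsingular at $(\bar z,V)$, and its size is the rank of $A_\ell$ there.

Exactness depends only on which members of $\mathcal P$ vanish at $(\bar z,V)$. So the exact patterns are the same for all $V$ in a generic ball.

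Finally, let $\mathcal Z^\circ$ be obtained from $\mathcal Z^*$ by removing the relative boundaries of the closed sets

$$\{z\in\mathcal Z^*:\pi(z,\cdot)\equiv0\},\qquad\pi\in\mathcal P.$$

The boundary of a closed set is closed and nowhere dense. Hence $\mathcal Z^\circ$ is open and dense in $\mathcal Z^*$, and it contains every isolated solution. It depends only on the data and on $p$.

**Lemma 4.3.** *Let $\mathcal V$ be a generic ball for $\bar z\in\mathcal Z^*$. For every $V\in\mathcal V$ and every exact pattern, $G(\bar z)=0$, the matrix $G'(\bar z)$ has full row rank, and*

$$\|\Phi(u)\|\le C\big(\|G(u)\|+\|u-\bar z\|^{p+1}\big)\quad\text{for $u$ near }\bar z.\tag{4.5}$$

*The constant and the neighborhood do not depend on $V$ or on the pattern.*

*Proof.* Full row rank holds because the pivot submatrices are nonsingular. Let $\mathcal M_\ell$ be the zero set of $G_\ell$ near $\bar z$, with $\mathcal M_0=\mathbb R^N$. We prove by induction that

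$$G_\ell(\bar z)=0\quad\text{and}\quad f(u)=O(\|u-\bar z\|^{2\ell+2})\ \text{ on }\mathcal M_\ell.\tag{4.6}$$

For $\ell=0$ this follows from $F(\bar z)=0$.

Assume (4.6) for $\ell-1$. If $T$ is empty, then $\mathcal M_\ell=\mathcal M_{\ell-1}=\{\bar z\}$ and there is nothing to prove. Otherwise $t\mapsto c(\bar z,t)$ parametrizes $\mathcal M_{\ell-1}$, and

$$f(c(\bar z,t))=h(t)+O(\|t\|^{2\ell+1}),$$

where $h$ is homogeneous of degree $2\ell$, possibly zero. The entries of $g_\ell(\bar z)$ are derivatives of order $2\ell-1$ of this function at $t=0$, so they vanish. Hence $G_\ell(\bar z)=0$. In the same way,

$$A_\ell(\bar z)=(2\ell-2)!\,\nabla^2h(v),\qquad v=(v_\ell)_T.$$

Neither $h$ nor the set where $A_\ell$ is defined depends on $v_\ell$. Since $V$ is generic, a minor of $A_\ell(\bar z)$ that is nonzero for some value of $v_\ell$ is nonzero for the given value. So $v$ maximizes the rank of $\nabla^2h$. By Lemma 4.2, $h$ vanishes on $\mathcal K=\ker A_\ell(\bar z)$.

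The pivot rows span the row space of $A_\ell(\bar z)$. Therefore, in the coordinates $t$, the manifold $\mathcal M_\ell$ has tangent space $\mathcal K$ at $0$. Its points have the form $t=\zeta+O(\|t\|^2)$ with $\zeta\in\mathcal K$, and for them

$$h(t)=h(\zeta)+O(\|t\|^{2\ell+1})=O(\|t\|^{2\ell+1}).$$

Thus the restriction of $f$ to $\mathcal M_\ell$ vanishes at $\bar z$ to order at least $2\ell+1$. It is analytic and nonnegative, so its lowest nonzero Taylor term cannot have odd degree. This proves (4.6).

For $u$ near $\bar z$, the inverse function theorem gives $\hat u\in\mathcal M_p$ with $\|u-\hat u\|\le C\|G(u)\|\le C\|u-\bar z\|$. By (4.6) with $\ell=p$,

$$\|F(u)\|\le C\|u-\hat u\|+\|F(\hat u)\|\le C\big(\|G(u)\|+\|u-\bar z\|^{p+1}\big).$$

It remains to show that

$$\|\Phi(u)\|\le C\|F(u)\|\quad\text{for $u$ near }\bar z.\tag{4.7}$$

If $w_i>0$, then

$$\phi^{w_i}(x_i,s_i)=\frac{2(x_is_i-w_i)}{x_i+s_i+\sqrt{x_i^2+s_i^2+2w_i}},$$

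and the denominator is positive at $\bar z$. If $w_i=0$, replace $x_i$ by zero when $i\in I_x$, and $s_i$ by zero when $i\in I_s$. Near $\bar z$ this produces a zero of $\phi^0$, and it moves $(x_i,s_i)$ by at most $\|F(u)\|$. Since $\phi^0$ is Lipschitz, (4.7) follows, and with it (4.5).

There are finitely many exact patterns. For each of them, $G$ is analytic in $(u,V)$ near the compact set $\{\bar z\}\times\mathcal V$, and $\partial_BG$ is nonsingular there. So the inverse function and Taylor estimates are uniform. □

In three situations the last term of (4.5) can be dropped. We call $w$ *regular* if, with $W:=\{i:w_i>0\}$, the vector $w_W$ is a regular value of the map $z\mapsto(x_is_i)_{i\in W}$ on each of the affine sets

$$\{z:Px+Qs+Ry=d,\ x_I=0,\ s_J=0\},\qquad I,J\subset\{1,\dots,n\}\setminus W.$$

The weight $w=0$ counts as regular. By Sard's theorem, for any fixed $P,Q,R,d$ and $W$, almost every $w$ with support $W$ is regular.

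**Lemma 4.4.** *In the setting of Lemma 4.3, suppose that one of the following holds:*

(i) *$\bar z\in\mathcal Z^\circ$, and (4.2) holds near $\bar z$ with $\tau>1/(p+1)$;*

(ii) *the wLCP is column sufficient;*

(iii) *$w$ is regular.*

*Then $\|\Phi(u)\|\le C\|G(u)\|$ for $u$ near $\bar z$, uniformly in $V\in\mathcal V$ and in the exact pattern.*

*Proof.* (i) Let $z'\in\mathcal Z^*$ be close to $\bar z$, and let $\pi\in\mathcal P$. If $\pi(\bar z,\cdot)\equiv0$, then $\pi(z',\cdot)\equiv0$ by the definition of $\mathcal Z^\circ$. Otherwise $\pi(z',\cdot)$ has no zero on $\mathcal V$, by compactness. So $\mathcal V$ is a generic ball for $z'$, with the same exact patterns.

By (4.6) applied at $z'$, we have $z'\in\mathcal M_p$, and the restriction of $f$ to $\mathcal M_p$ vanishes at $z'$ to order at least $2p+2$. Taylor's formula in a fixed chart around $\bar z$ now gives (4.5) with $z'$ in place of $\bar z$, with a constant and a neighborhood independent of $z'$. Take for $z'$ a solution nearest to $u$. By (4.2),

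$$\|\Phi(u)\|\le C\|G(u)\|+C\|\Phi(u)\|^{\tau(p+1)}.$$

Since $\tau(p+1)>1$, the last term can be absorbed into the left side near $\bar z$.

(ii) and (iii). We have $g_1=F'^TF$ and $A_1(\bar z)=F'(\bar z)^TF'(\bar z)$. So near $\bar z$, the set $\mathcal M_1$ is a manifold of dimension $\dim\ker F'(\bar z)$ that contains $F^{-1}(0)$. It suffices to find inside $F^{-1}(0)$ a manifold through $\bar z$ of the same dimension. The two manifolds then coincide near $\bar z$, so $\|F\|\le C\|G_1\|\le C\|G\|$, and (4.7) applies. The estimate is uniform because $G_1$ does not depend on $V$.

In case (iii), $F^{-1}(0)$ is itself a manifold with tangent space $\ker F'(\bar z)$ at $\bar z$.

In case (ii), let $\zeta=(\Delta x,\Delta s,\Delta y)\in\ker F'(\bar z)$. Then (1.2) holds. If $w_i=0$, then $i\in I_x\cup I_s$, so $\Delta x_i\Delta s_i=0$. If $w_i>0$, then $\bar s_i\Delta x_i+\bar x_i\Delta s_i=0$, so $\Delta x_i\Delta s_i\le0$. Column sufficiency gives $\Delta x\Delta s=0$, and hence $F(\bar z+\zeta)=0$. So $\bar z+\ker F'(\bar z)$ is the required manifold. □

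Next we describe a trial that starts close to $\bar z$.

**Lemma 4.5.** *Let $\mathcal V$ be a generic ball for $\bar z\in\mathcal Z^*$. There are $\kappa,C>0$ with the following property. If a trial starts with $V_j\in\mathcal V$, $\rho_k\le\kappa$ and $\|z^k-\bar z\|\le\kappa\rho_k$, then its pattern is exact at $(\bar z,V_j)$. If this trial fails at the point $u$, then*

$$\|u-z^k\|\le C\|z^k-\bar z\|,\qquad\|G(u)\|\le C\rho_k\|\Phi(u)\|.\tag{4.8}$$

*Proof.* For small $\kappa$, the sets $I_x$ and $I_s$ are those of $\bar z$. We now use induction over the pivot steps. Suppose the pivots chosen so far are nonzero on $\{\bar z\}\times\mathcal V$. Up to sign, each entry of the current Schur complement is a minor of $A_\ell$ divided by the current pivot minor. It is therefore analytic near $\{\bar z\}\times\mathcal V$, and by genericity it vanishes either everywhere or nowhere on this set.

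In the first case, its modulus at $(z^k,V_j)$ is at most $C\kappa\rho_k\le\rho_k$. In the second case, its modulus is bounded away from zero, so it exceeds $\rho_k$. Only finitely many entries can occur, so one small $\kappa$ serves for all. Hence the next pivot is nonzero on $\{\bar z\}\times\mathcal V$, and the elimination stops exactly when the Schur complement vanishes there. The pattern is exact.

By Lemma 4.3 and compactness, the eigenvalues of $G'G'^T$ are bounded above and away from zero near $\bar z$, uniformly in $V\in\mathcal V$. At a point $u^l$ near $\bar z$ we have

$$\Delta_l=-G'^T(G'G'^T+\mu_lI)^{-1}G,\qquad G+G'\Delta_l=\mu_l(G'G'^T+\mu_lI)^{-1}G .$$

With Taylor's formula, this gives

$$C^{-1}\|G(u^l)\|\le\|\Delta_l\|\le C\|G(u^l)\|,\qquad\|G(u^l+\Delta_l)\|\le C\|G(u^l)\|^2.\tag{4.9}$$

Also $\|G(u^0)\|\le C\|z^k-\bar z\|$. For small $\kappa$, induction shows that $\|G(u^l)\|$ is at least halved in each step and that $\|u^l-z^k\|\le C\|z^k-\bar z\|$. In particular, the iterates stay in the part of the domain of $G$ where (4.9) is valid.

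Moreover $\|\Delta_0\|\le C\kappa\rho_k$ and $\|\Delta_l\|\le C\|\Delta_{l-1}\|^2$, so (2.2) holds for small $\kappa$. The trial can therefore fail only through (2.3). In that case $\|G(u)\|\le C\|\Delta_l\|<C\rho_k\|\Phi(u)\|$. □

We can now prove the main result.

**Theorem 4.1.** *Let $z^*\in\mathcal Z^*$ and $p\ge1$. Suppose that one of the following holds:*

(a) *Assumption 4.1 holds with $\tau>1/(p+1)$;*

(b) *Assumption 4.2 holds with $\tau>1/(p+1)$, and $z^*\in\mathcal Z^\circ$;*

(c) *the wLCP is column sufficient, or $w$ is regular.*

*Then $z^*$ has a neighborhood with the following property. If some outer iterate of Algorithm 2.1 lies in it, then after finitely many steps the algorithm either stops at a solution or enters a trial that never ends. In the latter case the iterates converge to a solution $u^*$, with*

$$\|u^{l+1}-u^*\|=O(\|u^l-u^*\|^2),$$

*and each step costs at most $(C_0p^4)^pN^3$ operations, where $C_0$ is an absolute constant.*

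*Proof.* Choose an open ball $U$ around $z^*$ on which (4.1) holds with some exponent $\tau_0>0$. In case (a) take $\tau_0=\tau$. In case (b) take $U$ so small that (4.2) holds on $U$ and $U\cap\mathcal Z^*\subset\mathcal Z^\circ$. Use the neighborhood provided by Lemma 4.1. By that lemma, Lemma 3.1 and Theorem 2.1, it is enough to show that the outer sequence cannot be infinite.

Suppose it is infinite. Then $z^k\to\bar z\in\mathcal Z^*\cap U$, all $r_k$ are positive, and infinitely many trials are made, all of which fail. By (4.3) and (2.5), $e_k=o(\rho_k)$ and $\rho_k\to0$.

Fix a generic ball $\mathcal V$ for $\bar z$. Since the sequence $V_j$ is dense, infinitely many trials use some $V_j\in\mathcal V$. From now on, $k$ tends to infinity along the indices of these trials. For large $k$, Lemma 4.5 applies. So the point $u$ at which the trial fails satisfies (4.8) and tends to $\bar z$. Also $\Phi(u)\ne0$, since the algorithm did not stop.

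In cases (b) and (c), Lemma 4.4 and (4.8) give $\|\Phi(u)\|\le C\rho_k\|\Phi(u)\|$. This is impossible for large $k$.

In case (a), insert (4.8) into (4.5) and absorb the term $C\rho_k\|\Phi(u)\|$. We obtain

$$\|\Phi(u)\|\le C\|u-\bar z\|^{p+1}.\tag{4.10}$$

Since $\tau>1/(p+1)$, (4.4) gives

$$e_{k+1}=o(\varepsilon_{k+1}).\tag{4.11}$$

If (2.4) holds, then $z^{k+1}=u$. By (4.10) and (4.11),

$$r_{k+1}\le Ce_{k+1}^{p+1}=o(r_{k+1}),$$

which is impossible for large $k$.

So (2.4) is violated for all large $k$ under consideration, and $z^{k+1}=z^k$. Then (4.11) reads $e_k=o(\varepsilon_k)$. By (4.8) and (4.10),

$$\|u-z^k\|\le Ce_k=o(\varepsilon_k),\qquad\|\Phi(u)\|\le Ce_k^{p+1}=o(r_k).$$

Hence (2.4) holds for large $k$. This contradiction completes the proof. □

In cases (a) and (b) one can take $p=\lfloor1/\tau\rfloor$. Counting $i$ consecutive steps as one iteration gives Q-order $2^i$ at $i$ times the cost. By Lemma 2.2, the hypothesis of [10, Theorem 4.2] implies (c), so those problems are covered with $p=1$.

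**Corollary 4.1.** *Let problem (3.1) be column sufficient, and let $p=1$. If the outer iterates are bounded, then Algorithm 2.1 either stops at a solution or converges Q-quadratically to one. Each step of the final trial costs $O(n^3)$ operations.*

*Proof.* A column sufficient matrix is a $P_0$ matrix, so stationary points are solutions by Theorem 3.2. By Theorem 3.1, an infinite bounded outer sequence would have a solution as an accumulation point. Theorem 4.1 (c) excludes this. □

## 5. Examples

The examples below are worked by hand. We report no numerical experiments.

**Example 5.1.** The algorithm of [10] need not converge fast under a Hölderian error bound. Take (3.1) with $n=1$, $M=1$, $q=0$ and $w=1$. The Jacobian of $\Phi$ at the solution $(1,1)$ is nonsingular, so $\mathrm H$ has an error bound of order $1/2$.

Put $\varphi(t):=\phi^1(t,t)$. At $x=s=t$, the LM direction for $\mathrm H$ with damping $\mu>0$ is

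$$-\frac{\varphi^3\varphi'/4}{\varphi^2\varphi'^2/2+\mu}\,(1,1).$$

It points toward the solution. As $t\to1$, each component has modulus at most $|\varphi|/(2\varphi')=(\frac12+o(1))|t-1|$. The step-sizes in [10] are at most one. So from $x^0=s^0\ne1$ near $1$, that algorithm cannot converge superlinearly. Theorem 4.1 (c) applies to this problem with $p=1$.

**Example 5.2.** Take $m=0$ and the nonmonotone problem $x_i+s_i=2$, $x_is_i=1$ for $i=1,\dots,n$. Its only solution has $x_i=s_i=1$, with corank $n$ and multiplicity $2^n$. The identity $(x_i-s_i)^2=(x_i+s_i)^2-4x_is_i$ shows that (4.2) holds with $\tau=1/2$ and with no larger order. Theorem 4.1 (b) applies with $p=2$, at $O(n^3)$ operations per step.

**Example 5.3.** A model system in two variables shows the purpose of Step 4. Let $F(a,b)=(b^2,a^Kb)$ with $K\ge2$, and let $f=\frac12\|F\|^2$. The zero set is the line $b=0$. Since $b\,\partial_bf\ge\|F\|^2$ and $|b|\le\|F\|^{1/2}$, the gradient inequality holds with $\tau=1/2$ for every $K$.

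At the origin, level 1 finds no pivot. With a direction $(v_a,v_b)$ whose entries are nonzero, level 2 gives

$$G_2=12v_b^2\,b+4Kv_av_b\,a^{2K-1}+2K(2K-1)v_a^2\,a^{2K-2}b.$$

On the curve $G_2=0$, the residual $\|F\|$ has exact order $|a|^{3K-1}$. So this curve contains points that are not zeros of $F$, and the next pivot would appear only at level $3K-1$. The argument for case (a) needs only $p=2$, however large $K$ is.

## 6. Conclusions

We gave a Levenberg-Marquardt method for the wLCP that converges Q-quadratically near every solution with gradient exponent $\tau>1/(p+1)$, at a cost of at most $(C_0p^4)^pN^3$ operations per step of the final phase. For column sufficient problems and for regular weights, $p=1$ is enough. The question of He and Tang has a negative answer for their own algorithm. For the present algorithm it has a positive answer, for every Hölder order and a matching $p$, on an open dense subset of the solution set.

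Several limitations remain. We do not bound the number of steps before the final trial, and we do not analyze rounding errors. The parameter $p$ must be supplied, and the factor $(C_0p^4)^p$ is large when $\tau$ is small. We do not know whether this factor can be made polynomial in $p$, or whether the restriction $z^*\in\mathcal Z^\circ$ can be removed from case (b).
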